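# Policy-dependent estimators and adaptive control of denumerable Markov decision processes

Claude

*Autonomous unpublished manuscript*

We study denumerable state Markov decision processes with compact action sets, whose data are continuous in the action and in an unknown parameter. We assume that each policy has a strongly consistent estimator of its own. There need not be one estimator that serves all policies, even when the parameter lies in [0,1] and the transition law is uniformly Lipschitz in it. Among analytic parameter spaces, such an estimator exists in every model exactly when the space is countable, and in every recurrent model exactly when the space is σ-compact. The σ-compact spaces are also exactly those over which every adaptive rule, in every model, has an estimator that is consistent under the policy it generates. Over these spaces, truncated value iteration can be tuned so that growth and tail conditions are needed only at the true parameter value.

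## 1. Introduction and summary

A standard way to control a Markov decision process with an unknown parameter is to substitute estimates into a method designed for a known parameter. This is done by Mandl [12], Schäl [15], Hernández-Lerma and Marcus [7] and, with finite-state approximations and unbounded rewards, by Cavazos-Cadena [3].

Assumption 4.1 of [3] says that for each policy there is a strongly consistent sequence of estimators. The arguments there use one sequence for all policies, including the adaptive policy constructed from that very sequence. If the assumption is read in this second way, nothing below affects those arguments. Our question is whether the two readings differ: may an estimator that sees all past states and actions still need to know the policy?

Let $(\Theta,d)$ be a non-empty separable metric space. A **model over** $\Theta$ consists of a countable state space $S$, non-empty compact metric action sets $A(x)$, a discount factor $\beta\in(0,1)$, transition probabilities $p(x,y,a,\theta)$ and rewards $r(x,a,\theta)$. As in Assumption 4.2 of [3], $p$ and $r$ are continuous in $(a,\theta)\in A(x)\times\Theta$.

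The history $I_n=(X_0,A_0,\dots,A_{n-1},X_n)$ takes values in $H_n$. A **policy** $D$ is a sequence of stochastic kernels $D_n(\cdot\mid i_n)$ concentrated on $A(x_n)$. Stationary policies are understood to be deterministic. The law of the process started at $x$ is $P_x^{D,\theta}$.

DEFINITION 1.1. (i) An **estimator** is a sequence of measurable maps $\hat\theta_n:H_n\to\Theta$. It is **strongly consistent (SC) under** $D$ if $\hat\theta_n\to\theta$, $P_x^{D,\theta}$-almost surely, for all $x$ and $\theta$. It is **policy-free** if it is SC under every policy.

(ii) A model is **policywise estimable** if for each policy some estimator is SC under that policy.

(iii) A **rule** $G$ is a sequence of stochastic kernels $G_n(\cdot\mid i_n,\theta_0,\dots,\theta_n)$ concentrated on $A(x_n)$. Substituting an estimator gives a policy $G[\hat\theta]$. The estimator **closes the loop** for $G$ if it is SC under $G[\hat\theta]$.

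(iv) A model is **recurrent** if, for all $D,x,\theta$, almost surely some state is visited infinitely often.

The rules of [3] come from the truncated non-stationary value iteration (TNVI) scheme. Given finite sets $F_n\uparrow S$, put $v_{-1}:=0$ and

$$
v_n(x):=\max_{a\in A(x)}\Big[r(x,a,\theta_n)+\beta\sum_y p(x,y,a,\theta_n)v_{n-1}(y)\Big],\quad x\in F_n, \tag{1.1}
$$

with $v_n:=0$ outside $F_n$. A **TNVI rule** uses a measurably selected maximizer in (1.1) when $X_n\in F_n$, and a fixed stationary policy otherwise. With $v^*(\theta)$ denoting the optimal discounted reward, a policy $D$ is **asymptotically discount optimal in the sense of Schäl (ADOS)** at $\theta$ if, for every $x$,

$$
\sum_{n\ge N}\beta^{n-N}E_x^{D,\theta}r(X_n,A_n,\theta)-E_x^{D,\theta}v^*(\theta)(X_N)\to0\quad\text{as }N\to\infty .
$$

We pose two problems for a policywise estimable model.

(I) Is there a policy-free estimator?

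(II) Can the loop at least be closed for every rule?

The answers depend on the parameter space. Recall that $\Theta$ is **analytic** if it is a continuous image of a Polish space. Every Borel subset of a Polish space is analytic.

THEOREM 1.1. *Let $\Theta$ be analytic.*

(i) *Every policywise estimable model over $\Theta$ has a policy-free estimator if and only if $\Theta$ is countable.*

(ii) *Every recurrent, policywise estimable model over $\Theta$ has a policy-free estimator if and only if $\Theta$ is σ-compact.*

(iii) *The loop can be closed for every rule, in every policywise estimable model over $\Theta$, if and only if $\Theta$ is σ-compact.*

Thus for $\Theta=[0,1]$ the answer to (I) is negative and the answer to (II) is positive. For an infinite-dimensional separable Banach space both answers are negative. The positive half of (ii) comes with a necessary and sufficient condition on the transition law (Theorem 3.3). The positive half of (iii) allows us, by choosing the sets $F_n$ and the estimator, to remove all the growth and tail conditions of [3] that are uniform in the parameter (Theorem 5.1).

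The closest earlier result that we know for (I) is due to Robins and Ritov [14]. In their infinite-dimensional example, estimators that ignore a randomized design cannot be *uniformly* consistent, and the known selection probabilities repair the defect. In Theorem 3.1 *pointwise* consistency fails, for a real parameter and under deterministic stationary policies. Selection probabilities are then of no help.

On the positive side, Mandl [12], Kolonko [9] and Borkar and Varaiya [1] study likelihood and minimum contrast estimators under additional regularity and recurrence conditions. Theorem 3.3 requires no irreducibility, positive recurrence or bound on likelihood ratios. Further credits accompany the proofs.

## 2. Preliminaries

Fix $D$, $x$ and a strictly positive probability $\gamma$ on $S$. Take as reference measure the law of $I_n$ when $D$ is used and the successive states are drawn from $\gamma$. Under $P_x^{D,\theta}$, the history $I_n$ has density

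$$
\prod_{j<n}p(x_j,x_{j+1},a_j,\theta)/\gamma(x_{j+1}). \tag{2.1}
$$

By Scheffé's lemma, its law is continuous in $\theta$ in total variation.

Our first lemma concerns a single policy. It is a convexity argument of a kind familiar in the theory of consistent tests and estimators; see [11], [13] and [5].

LEMMA 2.1. *Suppose that some estimator is SC under $D$. Let $K\subset\Theta$ be non-empty and compact, $x\in S$ and $0<\varepsilon<1$. For every sufficiently large $N$ there is a measurable $g:H_N\to K$ such that*

$$
P_x^{D,\theta}\big(d(g(I_N),\theta)>\varepsilon\big)\le\varepsilon,\qquad\theta\in K .
$$

Proof. Put $\bar d:=\min(1,d)$ and $\eta:=\varepsilon^2/3$. The functions $\rho_n(\theta):=E_x^{D,\theta}\bar d(\hat\theta_n,\theta)$ are continuous, are bounded by 1 and tend to 0 pointwise. Hence they tend to 0 weakly in $C(K)$. By Mazur's theorem, some finite convex combination satisfies $\sum_n c_n\rho_n\le\eta$ on $K$.

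Let $\Delta(t):=\sum_n c_n\bar d(\hat\theta_n,t)$, and let $g$ be the first minimizer of $\Delta$ on a finite $\eta$-net of $K$. For $\theta\in K$,

$$
\bar d(g,\theta)\le\Delta(g)+\Delta(\theta)\le2\Delta(\theta)+\eta .
$$

So $E_x^{D,\theta}\bar d(g,\theta)\le\varepsilon^2$, and Markov's inequality gives the result. ■

Our examples will be specified only on a closed set of parameters, and with defective transition probabilities. The next lemma completes them by sending the missing mass to a set of states where the parameter is easily estimated.

LEMMA 2.2. *Let $Z\subset\Theta$ be non-empty and closed, and let $T$ be a countable set of states with compact action sets. Let $p_0(x,y,a,\theta)\ge0$, for $x,y\in T$, be continuous on $A(x)\times Z$, with $\sum_yp_0\le1$. Suppose that for each $x$ it vanishes outside a fixed finite set of $y$'s. Then there is a transition law over $\Theta$, continuous in $(a,\theta)$, on a state space $T\cup B$ with $B$ absorbing, such that:*

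(i) *$p=p_0$ for $x,y\in T$ and $\theta\in Z$.*

(ii) *If $\theta\notin Z$, then $B$ is entered almost surely under every policy.*

(iii) *One estimator $\theta_n^B$ converges to $\theta$, $P_x^{D,\theta}$-almost surely on the event that $B$ is entered, for all $D,x,\theta$.*

(iv) *If the action sets are finite and the entries of $p_0$ are Lipschitz in $\theta$, then each row $p(x,\cdot,a,\theta)$ is Lipschitz in $\theta$ for the $\ell^1$ norm.*

Proof. Let $t_1,t_2,\dots$ be dense in $\Theta$ and put $e_j(\theta):=\min(1,d(\theta,t_j))$. On $B:=\{1,2,\dots\}\times\{0,1\}$ define

$$
\nu_\theta(j,1):=2^{-j}e_j(\theta),\qquad \nu_\theta(j,0):=2^{-j}(1-e_j(\theta)).
$$

Then $\|\nu_t-\nu_\theta\|_1\le2d(t,\theta)$. Conversely, $\|\nu_t-\nu_\theta\|_1\to0$ forces $t\to\theta$, as one sees by choosing $t_j$ close to $\theta$. Each state of $B$ has a single action and transition law $\nu_\theta$.

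Extend the entries of $p_0$ to continuous functions $\tilde p$ with values in $[0,1]$, keeping the identically zero entries zero. We use Tietze's theorem, or McShane's extension in case (iv). For $x,y\in T$ put

$$
p(x,y,a,\theta):=(1-d(\theta,Z))^+\,\frac{\tilde p(x,y,a,\theta)}{\max\{1,\sum_z\tilde p(x,z,a,\theta)\}},
$$

and distribute the remaining mass over $B$ in proportion to $\nu_\theta$. Properties (i), (ii) and (iv) follow.

From the time of entry into $B$, the states are independent with law $\nu_\theta$. Their empirical law $\hat\nu_n$ therefore converges to $\nu_\theta$ in $\ell^1$. Let $\theta_n^B$ be the first $t_j$ that minimizes $\|\nu_{t_j}-\hat\nu_n\|_1$ to within $1/(n+1)$. Then $\nu_{\theta_n^B}\to\nu_\theta$, which proves (iii). ■

Finally, we collect the facts from [3] needed in section 5. For $u\ge0$ write

$$
H_\theta u(x):=\sup_a\sum_yp(x,y,a,\theta)u(y),\qquad R_\theta(x):=\max_a|r(x,a,\theta)|,\qquad \mathscr R_\theta:=\sum_{n\ge0}\beta^nH_\theta^nR_\theta .
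$$

Let $w_n^\theta$ be the sequence (1.1) with $\theta_n\equiv\theta$.

THEOREM 2.1 ([3], Theorems 2.1 and 3.3, Remark 3.1, Lemmas 4.4 and 4.5). *Suppose that $\mathscr R_\theta$ is finite.*

(i) *$v^*(\theta)$ is well defined, $|v^*(\theta)|\le\mathscr R_\theta$ and $|w_n^\theta|\le\mathscr R_\theta$.*

(ii) *The function*

$$
\varphi(x,a,\theta):=r(x,a,\theta)+\beta\sum_yp(x,y,a,\theta)v^*(\theta)(y)-v^*(\theta)(x)
$$

*satisfies $|\varphi(x,a,\theta)|\le2\mathscr R_\theta(x)$. A policy $D$ is ADOS at $\theta$ if and only if $E_x^{D,\theta}\varphi(X_n,A_n,\theta)\to0$ for every $x$.*

(iii) *$w_n^\theta\to v^*(\theta)$ pointwise, provided that*

$$
\inf_{F\text{ finite}}\ \sup_{a\in A(x)}\sum_{y\notin F}p(x,y,a,\theta)\mathscr R_\theta(y)=0,\qquad x\in S. \tag{2.2}
$$

## 3. Solution to problem (I)

Rewards play no part in this section. We begin with the negative result.

THEOREM 3.1. *Suppose that $\Theta$ contains a copy of the Cantor set. There is a policywise estimable model over $\Theta$, with finite action sets and*

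$$
\sup_{x,a}\sum_y|p(x,y,a,t)-p(x,y,a,\theta)|\le d(t,\theta),\qquad t,\theta\in\Theta, \tag{3.1}
$$

*in which no estimator is consistent, even in probability, under all stationary policies.*

At each step the controller is asked for the value of a secret line at a random point, and after a correct answer the line is disclosed. One exceptional parameter accepts every answer and then invents a line that fits it. The use of lines over a finite field comes from authentication codes [6], and the forged transcript is the device used in zero-knowledge proofs.

Proof. For $k\ge1$ let $\mathbf F_k$ be the field with $q_k:=4^k$ elements. Let $\mathcal L_k$ be the set of the $q_k^2$ affine maps of $\mathbf F_k$ into itself, which we call lines. Put $\Lambda:=\prod_k\mathcal L_k$. The space $\Lambda$ with an isolated point $\theta_\circ$ adjoined embeds in the Cantor set. We may therefore regard $Z:=\Lambda\cup\{\theta_\circ\}$ as a compact subset of $\Theta$.

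A state of level $k$ is a pair $(w,u)$, with $w\in\mathcal L_1\times\dots\times\mathcal L_{k-1}$ and $u\in\mathbf F_k$. Its action set is $\mathbf F_k$. Let $T$ be the set of all such states. The possible successors of $x=(w,u)$ in $T$ are the states $y=(w\ell,u')$, with $\ell\in\mathcal L_k$ and $u'\in\mathbf F_{k+1}$. We set

$$
\begin{aligned}
p_0(x,y,a,\lambda)&:=q_{k+1}^{-1}\,1\{\ell(u)=a\}\,1\{w\ell=(\lambda_1,\dots,\lambda_k)\},\qquad\lambda\in\Lambda,\\
p_0(x,y,a,\theta_\circ)&:=q_{k+1}^{-1}\,1\{\ell(u)=a\}\,q_k^{-1},
\end{aligned}
$$

and complete the model by Lemma 2.2.

*Step 1: no estimator serves all stationary policies.* For $\lambda\in\Lambda$ define $f_\lambda(w,u):=\lambda_k(u)$ at level $k$. Start at $x=(\varnothing,0)$, draw $\lambda$ from the uniform product measure $m$, and use $f_\lambda$. Whether the parameter is $\lambda$ or $\theta_\circ$, the process stays in $T$, and $\lambda_k$ is independent of the history up to the arrival at level $k$.

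If the parameter is $\lambda$, the line appended at level $k$ is $\lambda_k$, which is uniform given that history. If the parameter is $\theta_\circ$, the action $a=\lambda_k(u)$ is uniform, and the appended line is uniform among the $q_k$ lines through $(u,a)$. So it is again uniform on $\mathcal L_k$. In both cases the action is the value of the appended line at $u$, and the next point is independent and uniform. Consequently

$$
\int P_x^{f_\lambda,\lambda}\,m(d\lambda)=\int P_x^{f_\lambda,\theta_\circ}\,m(d\lambda). \tag{3.2}
$$

Suppose that an estimator is consistent in probability under every $f_\lambda$, and consider the event $\{d(\hat\theta_n,\theta_\circ)<d(\theta_\circ,\Lambda)/2\}$. By dominated convergence, its probability tends to 0 under the left side of (3.2) and to 1 under the right side. This is a contradiction.

*Step 2: each policy has an SC estimator.* Fix $D$ and an initial state. By Lemma 2.2 we need only treat $\theta\in Z$ and paths that stay in $T$.

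Let $n\ge1$, and suppose that $X_n=(W,U)\in T$ has level $k$, so that $k>n$. Write $q=q_k$, and let $\mathcal G$ denote the information $(I_{n-1},A_{n-1},W)$. Given $\mathcal G$, the point $U$ is uniform. Define

$$
\pi(a\mid u):=D_n\big(\{a\}\mid I_{n-1},A_{n-1},(W,u)\big),\qquad s_n(\ell):=\frac1q\sum_{u\in\mathbf F_k}\pi(\ell(u)\mid u).
$$

These quantities are determined by $\mathcal G$ and $D$. If $X_{n+1}\in T$, let $L_n$ be the line appended in that transition.

Under $\lambda\in\Lambda$, staying in $T$ requires $A_n=\lambda_k(U)$, and then $L_n=\lambda_k$. Therefore

$$
P\big(X_{n+1}\in T,\ s_n(L_n)\le2^{-k}\mid\mathcal G\big)\le s_n(\lambda_k)\,1\{s_n(\lambda_k)\le2^{-k}\}\le2^{-k}. \tag{3.3}
$$

Under $\theta_\circ$ we have $P(L_n=\ell\mid\mathcal G)=s_n(\ell)/q$, so

$$
E\big(s_n(L_n)\mid\mathcal G\big)=q^{-3}\sum_{u,u'}\sum_\ell\pi(\ell(u)\mid u)\,\pi(\ell(u')\mid u').
$$

For $u\ne u'$ the map $\ell\mapsto(\ell(u),\ell(u'))$ is a bijection onto $\mathbf F_k^2$, and the inner sum equals 1. For $u=u'$ the inner sum is at most $q$. The expectation is thus at most $2/q$, and

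$$
P\big(s_n(L_n)>2^{-k}\mid\mathcal G\big)\le2^{1-k}. \tag{3.4}
$$

Now define $\hat\theta_{n+1}$ as follows. If $X_{n+1}\in B$, take $\theta^B_{n+1}$. If $X_{n+1}\in T$ and $s_n(L_n)\le2^{-k}$, take $\theta_\circ$. Otherwise take the point of $\Lambda$ consisting of $WL_n$ followed by zero lines.

By (3.4) and the Borel–Cantelli lemma, under $\theta_\circ$ the estimate is eventually $\theta_\circ$. By (3.3), under $\lambda$ and on almost every path that stays in $T$, the estimate eventually belongs to $\Lambda$ and agrees with $\lambda$ in its first $k$ coordinates. The estimator is therefore SC under $D$.

*Step 3: the bound (3.1).* The entries of $p_0$ are locally constant on the compact set $Z$, hence Lipschitz. By Lemma 2.2 (iv), each row of $p$ has a Lipschitz constant $c(x,a)\ge1$.

We slow the model down by adding, for each pair $(x,a)$, a state $[x,a]$ with a single action. Action $a$ at $x$ now leads to $[x,a]$. From there the process moves to $y$ with probability $p(x,y,a,\theta)/c(x,a)$, and otherwise remains. The new law satisfies (3.1). Its paths are obtained from the old ones by inserting geometric waiting times whose laws do not involve $\theta$. Hence (3.2), and with it Step 1, remains valid.

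Let $D$ be a policy for the slow model. Draw in advance an array $\xi$ of independent waiting times, one for each step and each pair $(x,a)$. Given $\xi$, the policy $D$ acts as a policy $D^\xi$ of the original model. The path with the waiting states erased then has law $P_x^{\bar D,\theta}$, where

$$
\bar D_n(a_n\mid i_n):=\frac{E\prod_{j\le n}D_j^\xi(a_j\mid i_j)}{E\prod_{j<n}D_j^\xi(a_j\mid i_j)},
$$

with an arbitrary choice when the denominator vanishes. This policy does not depend on $\theta$. Applying its estimator from Step 2 to the erased path gives an estimator that is SC under $D$. A start at $[x,a]$ is treated as a start at $x$ with first action $a$. ■

REMARK 3.1. Maximum likelihood estimators, and Bayes estimators for a fixed prior, are computed without reference to the policy. Each of them therefore fails in this model under some stationary policy. The estimator of Step 2 succeeds because it uses the actions that the policy *would have taken* at states that were never visited.

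For countable parameter spaces the phenomenon cannot occur. This is an application of Doob's consistency argument [4].

THEOREM 3.2. *A policywise estimable model over a countable $\Theta$ has a policy-free estimator.*

Proof. Take a strictly positive prior $\pi$, and let $\hat\theta_n$ be the first maximizer of $\pi(\theta)\prod_{j<n}p(X_j,X_{j+1},A_j,\theta)$. By (2.1), this is a posterior mode under every policy.

Fix $D$ and $x$. Since some estimator is SC under $D$, the parameter is almost surely a function of the path under the joint law. By Lévy's zero-one law, the posterior mass of the true value tends to 1. As $\pi(\theta)>0$, this holds $P_x^{D,\theta}$-almost surely for each $\theta$. ■

The paths responsible for Theorem 3.1 leave every finite set for good. We show next that over σ-compact spaces this is unavoidable.

DEFINITION 3.1. A model is **separating** if there are no $\theta\ne\tau$, stationary policy $f$ and non-empty $C\subset S$ such that, for every $x\in C$, the laws $p(x,\cdot,f(x),\theta)$ and $p(x,\cdot,f(x),\tau)$ coincide and are concentrated on $C$.

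If every stationary policy gives an irreducible chain, this is Mandl's condition [12]: any two parameters have a state at which their transition laws differ for every action.

THEOREM 3.3. *Let $\Theta$ be σ-compact.*

(i) *A separating model has an estimator such that, for all $D,x,\theta$, we have $\hat\theta_n\to\theta$, $P_x^{D,\theta}$-almost surely on the event that some state is visited infinitely often.*

(ii) *For a recurrent model the following are equivalent: it is separating; it is policywise estimable; it has a policy-free estimator.*

Proof. (i) Write $\Theta=\bigcup_kK_k$ with increasing compact sets $K_k$, and put $\kappa(\tau):=\min\{k:\tau\in K_k\}$. Enumerate as $(x_j,y_j,g_j)$, $j\ge1$, all triples in which $x,y\in S$ and $g$ belongs to a fixed countable dense subset of the unit ball of $C(A(x))$. Let $V_i$ be the number of visits to $X_i$ at times $0,\dots,i$. Define

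$$
M_n^j(\tau):=\sum_{i<n:\ X_i=x_j}\frac{g_j(A_i)}{V_i}\big[1\{X_{i+1}=y_j\}-p(x_j,y_j,A_i,\tau)\big],
$$

$$
c_n(\tau):=\sum_{j\ge1}2^{-j}\max_{m\le n}|M_m^j(\tau)| .
$$

The function $c_n$ is continuous in $\tau$ and non-decreasing in $n$. Fix a countable set containing a dense subset of each $K_k$. Let $\hat\theta_n$ be its first element at which $c_n+\kappa$ is within 1 of the infimum over that set.

Under $P_x^{D,\theta}$, each $M^j(\theta)$ is a martingale whose squared increments sum to at most $\sum_m m^{-2}<2$. Doob's inequality gives $E\sup_n|M_n^j(\theta)|\le\sqrt8$. Hence, almost surely,

$$
\Gamma:=\sup_nc_n(\theta)+\kappa(\theta)+1<\infty .
$$

Fix such a path, and suppose that the set $C$ of states visited infinitely often is non-empty. We have $c_n(\hat\theta_n)+\kappa(\hat\theta_n)\le\Gamma$, so the estimates stay in a compact set. Let $\tau$ be one of their limit points. It suffices to prove that $\tau=\theta$.

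For $n\ge m$ we have $c_m(\hat\theta_n)\le\Gamma$, and so $c_m(\tau)\le\Gamma$. Thus both $M_n^j(\theta)$ and $M_n^j(\tau)$ are bounded in $n$, for every $j$.

For $z\in C$ put

$$
h_n:=\sum_{i<n:\ X_i=z}V_i^{-1},\qquad \mu_{z,n}:=h_n^{-1}\sum_{i<n:\ X_i=z}V_i^{-1}\delta_{A_i}.
$$

The harmonic series diverges, so $h_n\to\infty$. Let $\mu_z$ be a weak limit point of the probabilities $\mu_{z,n}$ on the compact set $A(z)$. Dividing $M_n^j(\theta)-M_n^j(\tau)$ by $h_n$ and passing to the limit, we get

$$
\int g(a)\,[p(z,y,a,\tau)-p(z,y,a,\theta)]\,\mu_z(da)=0
$$

for every $y$ and, by density, for every continuous $g$. Taking $g$ equal to the bracket shows that the bracket vanishes on the support of $\mu_z$.

If $y\notin C$, only finitely many of the indicators $1\{X_{i+1}=y\}$ are non-zero. The same argument applied to $M_n^j(\theta)$ alone then shows that $p(z,y,\cdot,\theta)$ vanishes on the support of $\mu_z$.

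Choose $f(z)$ in that support for each $z\in C$. The two transition laws under $f$ coincide on $C$ and are concentrated on $C$. Since the model is separating, $\tau=\theta$.

(ii) If the model is not separating, then $P_x^{f,\theta}=P_x^{f,\tau}$ for $x\in C$, and no estimator is SC under $f$. The other implications follow from (i) and the definitions. ■

REMARK 3.2. The tail hypotheses of Theorems 4.2–4.4 of [3] provide, for each $\theta$, a finite set that is entered with probability at least 1/2 at every step. Those models are therefore recurrent. When $\Theta$ is σ-compact, Assumption 4.1 in those theorems can be replaced by the requirement that the model be separating.

## 4. Solution to problem (II)

Without recurrence there may be no policy-free estimator. We close the loop by changing the estimate only at a sparse sequence of times, chosen so that the next estimate is reliable for the policy used up to then.

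For the application in section 5 we let the rule know the number of the current stage. A **staged rule** is a sequence of kernels $G_n(\cdot\mid i_n,\theta_0,\dots,\theta_n;k_0,\dots,k_n)$, where $k_0\le\dots\le k_n$ are non-negative integers. An ordinary rule is a special case.

THEOREM 4.1. *Consider a policywise estimable model over $\Theta=\bigcup_{k\ge0}K_k$, where the $K_k$ are non-empty, compact and increasing. Let $G$ be a staged rule and let $0<\delta_k\le2^{-k}$. There are non-random integers $k(n)\uparrow\infty$ and an estimator with $\hat\theta_n\in K_{k(n)}$ such that the policy*

$$
\hat D_n:=G_n(\cdot\mid I_n,\hat\theta_0,\dots,\hat\theta_n;k(0),\dots,k(n)) \tag{4.1}
$$

*has the following property. For all $x$ and $\theta$, $P_x^{\hat D,\theta}$-almost surely,*

$$
d(\hat\theta_n,\theta)\le\delta_{k(n)}\quad\text{for all sufficiently large }n. \tag{4.2}
$$

*In particular, the loop can be closed for every rule.*

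Proof. Fix finite sets $S_k\uparrow S$. We construct times $0=N_0<N_1<\cdots$ and measurable maps $g_k:H_{N_k}\to K_k$, and put

$$
k(n):=k,\qquad\hat\theta_n:=g_k(I_{N_k})\qquad\text{for }N_k\le n<N_{k+1}.
$$

Let $g_0$ be constant. Suppose that $N_j$ and $g_j$ have been chosen for $j<k$. Let $D^k$ be the policy given by (4.1) when stage $k-1$ never ends, that is, when $N_k$ is replaced by $\infty$. This is a completely specified policy, so some estimator is SC under it.

Apply Lemma 2.1 to $D^k$ and $K_k$ for each initial state in $S_k$. Since $S_k$ is finite and $X_0$ is observed, we obtain $N_k>N_{k-1}$ and $g_k$ such that

$$
P_x^{D^k,\theta}\big(d(g_k(I_{N_k}),\theta)>\delta_k\big)\le2^{-k},\qquad x\in S_k,\ \theta\in K_k. \tag{4.3}
$$

The final policy $\hat D$ agrees with $D^k$ at all times $n<N_k$. Thus $I_{N_k}$ has the same law under both policies, and (4.3) holds for $\hat D$. Any given $x$ and $\theta$ belong to $S_k$ and $K_k$ for large $k$. The Borel–Cantelli lemma now gives (4.2). ■

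The converse is a diagonal argument. Lattimore and Hutter [10] also diagonalize against deterministic policies, using environments that some policies cannot tell apart. Here every policy identifies the parameter.

THEOREM 4.2. *Suppose that $\Theta$ contains a closed copy of the Baire space $\mathbf N^{\mathbf N}$.*

(i) *There are a recurrent, policywise estimable model over $\Theta$ with bounded rewards, and a TNVI rule $G$, with the following property. For every estimator $\hat\theta$ there is a parameter at which $G[\hat\theta]$ is not ADOS, and at which $\hat\theta$ is not even consistent in probability under $G[\hat\theta]$.*

(ii) *There is a policywise estimable, non-recurrent model over $\Theta$, with bounded rewards and at most two actions per state, in which no deterministic policy is ADOS at every parameter.*

Proof. Let $\Omega$ be the compact space of binary sequences $(\omega_0,\omega_1,\dots)$, and let $Q$ be the set of sequences with finitely many ones. Let $Z$ be the set $\Omega$, topologized as the disjoint sum of the discrete space $Q$ and the subspace $\Omega\setminus Q$. The latter is homeomorphic to $\mathbf N^{\mathbf N}$, so $Z$ is homeomorphic to a closed subset of $\mathbf N^{\mathbf N}$. We regard $Z$ as a closed subset of $\Theta$.

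The indicator of $Q$ is continuous on $Z$. Extend it to a continuous function $b:\Theta\to[0,1]$. By the definition of $Q$,

$$
\omega_n\ne b(\omega)\quad\text{for infinitely many }n,\qquad\omega\in Z. \tag{4.4}
$$

In both models an action at a state of $T$ includes a bit $c$, and its reward is $-(2|c-b(\theta)|-1)^+$. Rewards on $B$ are zero. The bit $c(\theta):=1\{b(\theta)\ge1/2\}$ earns zero, so $v^*(\theta)\equiv0$ and $v_n\equiv0$ in (1.1). At a parameter $\omega\in Z$, the bit $1-b(\omega)$ earns $-1$.

(i) Take $T=\{o\}$ and $A(o)=\{0,1\}\times\Omega$, and put

$$
p_0(o,o,(c,\alpha),\omega):=1-h(\alpha,\omega),\qquad h(\alpha,\omega):=\sum_{i\ge0}2^{-i-2}|\alpha_i-\omega_i| .
$$

Complete the model by Lemma 2.2. The process either stays at $o$ or is eventually independent and identically distributed on $B$. So the model is recurrent.

To check policywise estimability, fix $D$. We need only treat parameters $\omega\in Z$ and paths that stay at $o$. Let $\mu$ be the law of the actions $A_n=(c_n,\alpha^n)$ produced by $D$ when the state is held at $o$. On the event of staying forever, the law of the actions under $\omega$ has density $\prod_n(1-h(\alpha^n,\omega))$ with respect to $\mu$. This density vanishes outside

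$$
E_\omega:=\{\alpha^n\to\omega\text{ in }\Omega\}.
$$

The events $E_\omega$ are disjoint, so only countably many have positive $\mu$-measure. List the corresponding $\omega$'s. For any other $\omega$, the set $B$ is entered almost surely.

While the state is $o$, estimate the parameter by the first listed $\omega$ with $\mu(E_\omega\mid A_0,\dots,A_{n-1})>1/2$, or by a fixed point of $\Theta$ if there is none. On $B$ use $\theta_n^B$. Almost surely at most one listed $\omega$ qualifies. By Lévy's zero-one law, the estimate is eventually $\omega$, $\mu$-almost surely on $E_\omega$. This estimator is therefore SC under $D$.

Now take any finite sets $F_n\uparrow S$ containing $o$. Let $G$ choose at $o$ the action

$$
\big(c(\theta_n),\ (c(\theta_0),\dots,c(\theta_n),0,0,\dots)\big).
$$

This is a measurable maximizer in (1.1), so $G$ is a TNVI rule.

Consider any estimator. Along the history that stays at $o$ under $G[\hat\theta]$, its values form a non-random sequence $\theta_0,\theta_1,\dots$. Define $\omega\in Z$ by $\omega_n:=c(\theta_n)$. Then $h(\alpha^n,\omega)\le2^{-n-2}$. Under the parameter $\omega$, this history is followed forever with probability at least $1-\sum_{n\ge0}2^{-n-2}=1/2$.

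By (4.4), $c(\theta_n)\ne b(\omega)$ for infinitely many $n$. At these times $|b(\theta_n)-b(\omega)|\ge1/2$, so the estimator is not consistent in probability. At the same times the expected reward is at most $-1/2$. Since $r\le0$ and $v^*(\omega)\equiv0$, the policy is not ADOS at $\omega$.

(ii) Let $T$ be the set of finite binary words, with action set $\{0,1\}$. Put $p_0(w,wc,c,\omega):=1$ if $wc$ is an initial segment of $\omega$, and let all other entries be zero. Complete the model by Lemma 2.2.

Policywise estimability is proved as in (i). Here $\mu$ is the law of the actions when each action is appended to the current word, and $E_\omega$ is the event that the initial word followed by the actions spells out $\omega$.

A deterministic policy started at the empty word spells out some sequence $\omega$ in this way. Under that parameter the process never leaves $T$, and by (4.4) it earns $-1$ infinitely often. ■

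REMARK 4.1. In the model of part (i), $p(x,y,a,\theta)$ is dominated by a summable function of $y$. The rewards and the rows of $p$ are continuous in $\theta$ uniformly in $(x,a)$. All the continuity, growth and tail hypotheses of Theorems 4.1–4.4 of [3] therefore hold. Over general metric parameter spaces, the policy-free reading of Assumption 4.1 in Theorem 4.4 of [3] cannot be replaced by the policywise one.

Proof of Theorem 1.1. The positive assertions are Theorems 3.2, 3.3 and 4.1. For the converses we use two classical facts. An uncountable analytic space contains a copy of the Cantor set ([8], Theorem 29.1). An analytic space that is not σ-compact contains a closed copy of $\mathbf N^{\mathbf N}$ (Hurewicz's theorem; [8], Theorem 21.18, applied in a metric compactification).

Theorem 3.1 now completes (i), and Theorem 4.2 (i) completes (iii). A policy-free estimator closes the loop for every rule, so the recurrent model of Theorem 4.2 (i) has none. This completes (ii). ■

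## 5. Application to the TNVI scheme

In [3] the sets $F_n$ and the estimator are given in advance, and convergence is obtained from growth and tail conditions that hold uniformly on balls of parameters. Theorem 4.1 lets us prescribe the accuracy of the estimates used on each truncation set. As a result, conditions at the true parameter suffice. Fix non-empty finite sets $S_k\uparrow S$.

THEOREM 5.1. *Consider a policywise estimable model over a σ-compact $\Theta$. There are non-random finite sets $F_n\uparrow S$, an estimator and a TNVI rule such that the resulting policy $\hat D$ and iterates $v_n$ have the following properties at every $\theta$.*

(i) *For every $x$, $P_x^{\hat D,\theta}$-almost surely, $\hat\theta_n\to\theta$ and $\sup_{y\in S}|v_n(y)-w_n^\theta(y)|\to0$.*

(ii) *If $\mathscr R_\theta$ is finite and (2.2) holds at $\theta$, then $v_n\to v^*(\theta)$ pointwise, almost surely.*

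(iii) *If, in addition,*

$$
\lim_{k\to\infty}\limsup_{n\to\infty}E_x^{\hat D,\theta}\big[\mathscr R_\theta(X_n)\,1\{X_n\notin S_k\}\big]=0,\qquad x\in S, \tag{5.1}
$$

*then $\hat D$ is ADOS at $\theta$.*

Proof. Take $K_k$ as in Theorem 4.1 and put

$$
m_k:=(1-\beta)^{-1}\max\{|r(y,a,t)|:\ y\in S_k,\ a\in A(y),\ t\in K_k\}.
$$

By uniform continuity there is $\delta_k\in(0,2^{-k}]$ such that

$$
|r(y,a,t)-r(y,a,\theta)|+m_k\sum_{z\in S_k}|p(y,z,a,t)-p(y,z,a,\theta)|\le2^{-k} \tag{5.2}
$$

whenever $y\in S_k$, $a\in A(y)$, $t,\theta\in K_k$ and $d(t,\theta)\le\delta_k$.

Let $G$ be the staged rule that runs (1.1) with $F_j=S_{k_j}$ and acts as a TNVI rule. Measurable maximizers exist because the maximand is continuous and the action sets are compact; see [3], Lemma 4.1 and Remark 4.3. Apply Theorem 4.1 to $G$, and set $F_n:=S_{k(n)}$.

(i) Fix a path on which (4.2) holds. Put $e_n:=\sup_y|v_n(y)-w_n^\theta(y)|$, which is finite. Let $J_n(y,a)$ and $J_n^\theta(y,a)$ be the brackets in (1.1) for the adaptive scheme and for the scheme with known parameter.

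For large $n$ we have $\theta\in K_{k(n)}$. Then $w_{n-1}^\theta$ is bounded by $m_{k(n)}$ and vanishes outside $S_{k(n)}$. By (4.2) and (5.2),

$$
|J_n(y,a)-J_n^\theta(y,a)|\le2^{-k(n)}+\beta e_{n-1},\qquad y\in F_n,\ a\in A(y). \tag{5.3}
$$

Hence $e_n\le2^{-k(n)}+\beta e_{n-1}$ for large $n$, and $e_n\to0$.

(ii) Combine (i) with Theorem 2.1 (iii).

(iii) If $y\in F_n$ and $a$ maximizes $J_n(y,\cdot)$, then (5.3) gives

$$
|\varphi(y,a,\theta)|\le|v_n(y)-v^*(\theta)(y)|+2^{-k(n)}+\beta e_{n-1}+\beta H_\theta|w_{n-1}^\theta-v^*(\theta)|(y).
$$

The functions $|w_{n-1}^\theta-v^*(\theta)|$ tend to 0 pointwise and are dominated by $2\mathscr R_\theta$. So the last term tends to 0 by (2.2). For each $k$ it follows that $\varphi(X_n,A_n,\theta)1\{X_n\in S_k\}\to0$ almost surely, and these variables are uniformly bounded. Therefore

$$
\limsup_nE_x^{\hat D,\theta}|\varphi(X_n,A_n,\theta)|\le2\limsup_nE_x^{\hat D,\theta}\big[\mathscr R_\theta(X_n)1\{X_n\notin S_k\}\big].
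$$

Let $k\to\infty$ and apply Theorem 2.1 (ii). ■

REMARK 5.1. When $\mathscr R_\theta$ is finite, (2.2) is automatic for finite action sets. Both (2.2) and (5.1) follow from the hypotheses of Theorem 4.4 of [3].

They also follow if a finite function $W\ge1$ satisfies $H_\theta W\le\alpha W+c$, with $0\le\alpha<1$ and $c\ge0$, and $\sup_{y\notin S_k}\mathscr R_\theta(y)/W(y)\to0$. Indeed, in that case $E_x^{D,\theta}W(X_n)\le W(x)+c/(1-\alpha)$ for every policy. Here $W$, $\alpha$ and $c$ may depend on $\theta$ arbitrarily, and the controller need not know them.

REMARK 5.2. Theorem 5.1 does not require $v^*(\theta)$ to be continuous in $\theta$. In this it goes beyond arguments that bound the difference between the values of nearby models, such as those of [3], [7] or the weighted-norm bounds of [2].

For example, take $\Theta=\{0,1,1/2,1/3,\dots\}$, $S=\{0,1,2,\dots\}$, a single action and $r(y)=y$. Under $1/k$ let the next state be $k$ with probability $1/k$, and 0 otherwise. Under the parameter 0 let it be 0. All the hypotheses of Theorem 5.1 hold at every parameter, although $v^*(1/k)(0)=\beta/(1-\beta)$ and $v^*(0)(0)=0$.

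## 6. Concluding remarks

Over a σ-compact parameter space, it is enough for adaptive estimation that each policy have its own consistent estimator. In a recurrent model this hypothesis amounts to the separating condition, and the estimator can ignore the policy. Without recurrence the estimator may have to consult the policy, but the loop can still be closed.

Two limitations should be noted. First, Theorems 4.1 and 5.1 are existence results. The stage lengths come from Lemma 2.1, and we give no bound on them. Second, the recurrent example in Theorem 4.2 (i) uses a particular choice among tied maximizers, whereas the example that defeats all deterministic policies is not recurrent. We do not know whether a policywise estimable model satisfying the continuity, growth and tail hypotheses of Theorem 4.4 of [3] can lack a deterministic policy that is ADOS at every parameter. By Remark 3.2, its parameter space could not be σ-compact.
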